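# A short existence proof for the flexible root model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained construction of solutions to the Ancona–Bressan–Chiri model of a flexible root, growing among obstacles with $\mathcal C^2$ boundary. A solution starts from every $\mathbf H^2$ configuration which is not a breakdown configuration. It is locally Lipschitz continuous in time, for the $\mathbf H^2$ norm on the portion already grown. If it cannot be prolonged past a finite time, it approaches a breakdown configuration along a sequence of times, unless the $\mathbf L^2$ norm of its curvature tends to infinity. We do not exclude this last event. When the base is off the obstacle, we show that it still leads to a weaker form of breakdown.

## 1 Introduction

We study the model of a robotic root introduced by Ancona, Bressan and Chiri [1]. The root is an inextensible curve, clamped at its base, which lengthens at the tip. A feedback control steers the tip. The body bends so as to minimize an instantaneous convex cost, without entering an obstacle. Theorem 4.2 of [1] asserts that a solution exists until a *breakdown configuration* is reached, where the tip meets the obstacle at a right angle and the root is straight away from the obstacle.

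The proof in [1] adapts the operator splitting scheme devised for tree stems by Bressan, Palladino and Shen [4]. Approximate solutions enter the obstacle and are pushed back by a nonlinear operator. This calls for a system of Volterra equations, estimates from [4] on the depth of penetration, and a $\Gamma$-convergence argument. For uniqueness and a variational description of the velocity in the stem model, see [3].

In the present note the approximations never enter the obstacle. On each time step we use an almost cheapest angular velocity, among those which keep the root outside during that step. The limit also stays outside, so its angular velocity is automatically admissible. It is optimal because a dense set of admissible velocities is available to the scheme once the steps are short. None of the tools listed above is needed. The feedback and the soil hardness need only be continuous, and the base may lie on the obstacle.

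Our statement differs from the wording of [1] in two respects.

- Lipschitz continuity in $\mathbf H^2$ is proved on the portion of the root already grown. If the auxiliary straight extension is included, the property is false (Remark 2.3).
- The statement in [1] does not specify how a breakdown configuration is "reached". We prove that every limit configuration at a finite maximal time is a breakdown configuration, and that one exists unless the curvature blows up in $\mathbf L^2$. If [1] is read as also excluding blow-up, that assertion is not proved here. As far as we can see, it does not follow from the argument in [1] either (Section 4).

Two ideas are borrowed. Formula (3.5) comes from the proof of Lemma 2 in [4]. The use of an upper bound on the cost to single out optimal trajectories, among those obeying a state constraint, comes from the theory of slow viable solutions [2, 5, 6]. No result of these papers is used.

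Section 2 recalls the model. Section 3 contains three lemmas and the existence theorem. Section 4 discusses the question left open.

## 2 The model of a flexible root

### 2.1 The instantaneous minimization problem

Let $\Omega\subset\mathbb R^3$ be open, with $\mathcal C^2$ boundary. Fix $\phi\in\mathcal C^2(\mathbb R^3)$, negative in $\Omega$, positive outside $\overline\Omega$, and equal to the signed distance near $\partial\Omega$. Then $\mathbf n\doteq\nabla\phi$ extends the unit outer normal. The hardness $h:\mathbb R^3\to[0,\infty[$ and the feedback $u:\mathbb R^3\to\mathbb R^3$ are continuous, and $\alpha>0$ is a constant.

A **path** is a 1-Lipschitz map $\gamma:[0,t]\to\mathbb R^3$, with $t>0$ and $\gamma(0)=0$. A **curve** is a $\mathcal C^1$ path whose tangent $\mathbf k\doteq\gamma'$ has unit norm. A **configuration** is a curve in $\mathbf H^2$ with values outside $\Omega$. Writing $s\wedge t\doteq\min\{s,t\}$, we compare paths and curves, respectively, by the distances

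$$d_j(\gamma,\tilde\gamma)\doteq|t-\tilde t|+\sup_{s\ge0}\big|\gamma^{(j)}(s\wedge t)-\tilde\gamma^{(j)}(s\wedge\tilde t)\big|,\qquad j=0,1.$$

Unless stated otherwise, closeness of curves refers to $d_1$.

An angular velocity $\omega\in\mathbf L^2\doteq\mathbf L^2([0,\infty[\,;\mathbb R^3)$ produces the velocity field

$$\mathbf v(s)=\mathbf v_{\gamma,\omega}(s)\doteq\int_0^s\omega(\sigma)\times\big(\gamma(s)-\gamma(\sigma)\big)\,d\sigma=\int_0^s\Big(\int_0^\sigma\omega\Big)\times\gamma'(\sigma)\,d\sigma. \tag{2.1}$$

For a curve of length $t$, its cost is

$$J(\gamma,\omega)\doteq\|\omega\|_{\mathbf L^2}^2+\int_0^t h(\gamma)\,|\mathbf v\times\mathbf k|\,ds+\alpha\,h(\gamma(t))\,\big\langle\mathbf v(t)+\mathbf k(t),\mathbf k(t)\big\rangle_+ .$$

Set $\chi(\gamma)\doteq\{s\in\,]0,t]\,;\ \gamma(s)\in\overline\Omega\}$. We call $\omega$ **admissible**, and write $\omega\in\mathcal A(\gamma)$, if

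$$\big\langle\mathbf n(\gamma(s)),\mathbf v(s)\big\rangle\ge0\qquad\text{for all }s\in\chi(\gamma), \tag{2.2}$$

$$\big\langle\mathbf n(\gamma(t)),\mathbf v(t)+\mathbf k(t)\big\rangle\ge0\qquad\text{if }t\in\chi(\gamma). \tag{2.3}$$

**(OP)** *Given a configuration $\gamma$, minimize $J(\gamma,\cdot)$ over $\mathcal A(\gamma)$.*

This is the problem posed in [1], because $\mathbf v(0)=0$ and a minimizer vanishes for $s>t$. The set $\mathcal A(\gamma)$ is convex, while $J(\gamma,\cdot)$ is continuous and strictly convex. Hence there is at most one minimizer.

Two more facts follow directly from (2.1). For fixed $\omega$, the cost is bounded on curves of bounded length. If $\gamma_\nu\to\gamma$, then $J(\gamma_\nu,\cdot)\to J(\gamma,\cdot)$ uniformly on bounded subsets of $\mathbf L^2$.

**Definition 2.1.** A configuration of length $t$ is a **breakdown configuration** if

**(B)** $\quad\gamma(t)\in\partial\Omega$, $\quad\mathbf k(t)=-\mathbf n(\gamma(t))$, $\quad$ and $\gamma''(s)=0$ for a.e. $s$ with $\gamma(s)\notin\partial\Omega$.

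A path is **locked** if no $\omega\in\mathbf L^2$ makes all the inequalities (2.2) strict.

### 2.2 Solutions of the growth problem

Let $\overline\gamma$ be a configuration of length $t_0$. Given a function $\gamma(t,s)$, we denote by $\gamma[t]$ the restriction of $\gamma(t,\cdot)$ to $[0,t]$, and by $P(t)\doteq\gamma(t,t)$ its tip.

**Definition 2.2.** A map $\gamma:[t_0,T]\times[0,T]\to\mathbb R^3$ is a **solution** with initial data $\overline\gamma$ provided that:

(i) The map $t\mapsto\gamma(t,\cdot)$ is bounded in $\mathbf H^2([0,T])$ and Lipschitz continuous into $\mathcal C^1([0,T])$. For some constant $C$,

$$\|\gamma(\tau,\cdot)-\gamma(t,\cdot)\|_{\mathbf H^2([0,t])}\le C(\tau-t),\qquad t_0\le t\le\tau\le T. \tag{2.4}$$

(ii) For a.e. $t$, the problem (OP) for $\gamma[t]$ has a minimizer $\omega(t,\cdot)$, and for all $s$

$$\gamma_t(t,s)=\int_0^{s\wedge t}\omega(t,\sigma)\times\big(\gamma(t,s)-\gamma(t,\sigma)\big)\,d\sigma+\mathbf u(t)\times\big(\gamma(t,s)-\gamma(t,s\wedge t)\big), \tag{2.5}$$

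where $\mathbf u(t)=u(P(t))$.

(iii) The map $\gamma(t_0,\cdot)$ is $\overline\gamma$, prolonged along its tangent line at the tip.

(iv) One has $\gamma(t,s)\notin\Omega$ whenever $s\le t$.

**Remark 2.3.** This is Definition 3.3 of [1], except that (2.4) is required there in $\mathbf H^2([0,T])$. That requirement cannot be met in general. Take $\Omega=\emptyset$, $h=0$, and a constant $u$ with $\kappa\doteq|u\times\overline\gamma'(t_0)|>0$. Then $\omega=0$, the new portion of the root has curvature $\kappa$, and the extension beyond the tip is straight. Therefore

$$\|\gamma_{ss}(\tau,\cdot)-\gamma_{ss}(t,\cdot)\|_{\mathbf L^2([0,T])}=\kappa\sqrt{\tau-t}.$$

The norm on $[0,t]$ is the one actually estimated in Step 3 of the proof in [1].

## 3 Construction of solutions

### 3.1 Three lemmas

Consider measurable controls $\omega:[t_0,T]\to\mathbf L^2$ and $\mathbf u:[t_0,T]\to\mathbb R^3$, both bounded in norm by $M$. For each $s\ge0$, solve the linear ODE

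$$\mathbf k_t=W\times\mathbf k,\qquad W(t,s)\doteq\int_0^{s\wedge t}\omega(t,\sigma)\,d\sigma+\mathbf 1_{\{s>t\}}\mathbf u(t), \tag{3.1}$$

with $\mathbf k(t_0,s)=\overline\gamma'(s\wedge t_0)$. We call $\gamma(t,s)\doteq\int_0^s\mathbf k(t,\sigma)\,d\sigma$ the **motion** generated by these controls.

Notice that $|\mathbf k|=1$, $|\mathbf k_t|\le M(1+\sqrt T)$, and $\mathbf k(t,s)=\mathbf k(t,t)$ for $s\ge t$. Hence, for some constant $L=L(M,T)\ge1$,

$$d_j(\gamma[t],\gamma[\tau])\le L|t-\tau|,\qquad j=0,1. \tag{3.2}$$

This estimate uses the bound on the controls only between the times $t$ and $\tau$.

**Lemma 3.1.** *Every motion satisfies (i), (iii) and (2.5), with bounds depending only on $M$, $T$ and $\overline\gamma$. It satisfies (iv) if and only if $\omega(t)\in\mathcal A(\gamma[t])$ for a.e. $t$.*

**Proof. 1.** Property (iii) is clear. For $s<s'$, (3.1) gives

$$\partial_t|\mathbf k(t,s')-\mathbf k(t,s)|\le|W(t,s')-W(t,s)|\le\int_s^{s'}|\omega(t,\sigma)|\,d\sigma+M\mathbf 1_{\{s\le t<s'\}}.$$

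Integrating in time and setting $\overline\gamma''=0$ beyond $t_0$, we find

$$|\mathbf k(t,s')-\mathbf k(t,s)|\le\int_s^{s'}\Big(|\overline\gamma''(\sigma)|+\int_{t_0}^T|\omega(\tau,\sigma)|\,d\tau+M\Big)d\sigma .$$

Thus $\|\mathbf k_s(t,\cdot)\|_{\mathbf L^2([0,T])}\le\|\overline\gamma''\|_{\mathbf L^2}+MT+M\sqrt T$. At all times later than $t$, both $W$ and $\mathbf k$ are uniformly bounded in $\mathbf H^1([0,t])$, hence so is $\mathbf k_t=W\times\mathbf k$. This proves (i).

**2.** The map $t\mapsto\gamma(t,\cdot)\in\mathcal C([0,T])$ is a primitive of the bounded measurable map $t\mapsto\int_0^{(\cdot)}W\times\mathbf k\,d\sigma$. By Fubini's theorem, the latter equals the right hand side of (2.5). At each of its Lebesgue points $t$, (2.5) therefore holds for all $s$ at once.

Since $\mathbf k$ is continuous, at such a time $\dot P(t)=\mathbf v(t)+\mathbf k(t,t)$, where $\mathbf v=\mathbf v_{\gamma[t],\omega(t)}$. So the left hand sides of (2.2) and (2.3) are the derivatives of the Lipschitz functions

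$$f_s(t)\doteq\phi(\gamma(t,s))\quad(t\ge\max\{s,t_0\}),\qquad\qquad f(t)\doteq\phi(P(t)). \tag{3.3}$$

**3.** If (iv) holds, these functions are nonnegative. Their right derivatives are then nonnegative where the functions vanish, which gives admissibility.

Conversely, assume admissibility for a.e. $t$. Each function in (3.3) has a nonnegative derivative a.e. on the set where it is negative. If it starts nonnegative, it thus remains so. This applies first to $f$. It then applies to each $f_s$, whose initial value is $\phi(\overline\gamma(s))$ or $f(s)$. $\square$

The following observation takes care of the base in the next two lemmas. Given a configuration $\gamma$ of length $t$, there exist $r\in\,]0,t[$ and $\mathbf b\in\mathbb R^3$ such that every curve $\tilde\gamma$ close to $\gamma$ satisfies

$$\big\langle\mathbf n(\tilde\gamma(s)),\,\mathbf b\times(\tilde\gamma(s)-\tilde\gamma(\sigma))\big\rangle>|\mathbf n(\tilde\gamma(s))|\,(s-\sigma)\qquad\text{if }s\in\chi(\tilde\gamma),\ \ 0\le\sigma<s\le r. \tag{3.4}$$

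Indeed, if $0\notin\partial\Omega$ or $\langle\mathbf n(0),\mathbf k(0)\rangle>0$, then for small $r$ there is no such $s$, and we take $\mathbf b=0$. Otherwise $\gamma$ is tangent to $\partial\Omega$ at the origin, and we take $\mathbf b=2\,\mathbf k(0)\times\mathbf n(0)$. After division by $s-\sigma$, the two sides of (3.4) are then close to $2$ and to $1$.

**Lemma 3.2.** *A locked configuration satisfies all conditions in (B).*

**Proof.** Let $\gamma$ be a configuration of length $t$ for which (B) fails. We show that it is not locked. Abbreviate $\chi=\chi(\gamma)$ and $\mathbf n(s)=\mathbf n(\gamma(s))$. Since $\phi\circ\gamma\ge0$, we have $\langle\mathbf n,\mathbf k\rangle=0$ on $\chi\setminus\{t\}$. Moreover, $c\doteq\langle\mathbf n(t),\mathbf k(t)\rangle\le0$ if $t\in\chi$.

**1.** For $Y\in\mathbf H^1([0,t];\mathbb R^3)$, define

$$V_Y(s)\doteq Y(s)-\Big(\int_0^s\langle Y',\mathbf k\rangle\,d\sigma\Big)\mathbf k(s). \tag{3.5}$$

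Then $V_Y\in\mathbf H^1$ and $\langle V_Y',\mathbf k\rangle=0$. We claim that, for some $\rho\in\,]0,r[$ and some $Y$ vanishing on $[0,\rho]$,

$$\langle\mathbf n,V_Y\rangle>0\qquad\text{on }\chi\,\cap\,]\rho,t]. \tag{3.6}$$

Wherever $\langle\mathbf n,\mathbf k\rangle=0$, one has $\langle\mathbf n,V_Y\rangle=\langle\mathbf n,Y\rangle$. Hence $Y_0(s)\doteq(s-\rho)_+\mathbf n(s)$ works, unless $t\in\chi$ and $c<0$.

In this remaining case $t$ is isolated in $\chi$. An integration by parts gives

$$\langle\mathbf n(t),V_Z(t)\rangle=\big\langle\mathbf n(t)-c\,\mathbf k(t),Z(t)\big\rangle+c\int_0^t\langle Z,\mathbf k'\rangle\,ds \tag{3.7}$$

for every smooth $Z$ vanishing near $0$. We choose $Z$ so that it also vanishes on $\chi\setminus\{t\}$, and (3.7) is not zero:

- If $\mathbf k'$ does not vanish a.e. on the open set $]0,t[\,\setminus\chi$, take a suitable test function supported in this set.
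- Otherwise, the failure of (B) forces $-1<c<0$. Take $Z$ supported near $t$, with $Z(t)=\mathbf n(t)$. Then (3.7) equals $1-c^2$.

Choosing $\rho$ so small that $Z=0$ on $[0,\rho]$, and adding a suitable real multiple of $Z$ to $Y_0$, we obtain (3.6).

**2.** Let $\mathbf v_0$ be the velocity produced by $\mathbf b\mathbf 1_{[0,r]}$. By (3.4), $\langle\mathbf n,\mathbf v_0\rangle>0$ on $\chi\,\cap\,]0,r]$. Since $\chi\cap[r,t]$ is compact, (3.6) implies that for large $\lambda$

$$\langle\mathbf n,\mathbf v_0+\lambda V_Y\rangle>0\qquad\text{on }\chi. \tag{3.8}$$

Now $V_Y'=(\mathbf k\times V_Y')\times\mathbf k$. Approximate $\mathbf k\times V_Y'$ in $\mathbf L^1$ by some $\mathbf w\in\mathcal C_c^\infty(]\rho,t[)$. By (2.1), the angular velocity $\mathbf w'$ produces the field $\int_0^s\mathbf w\times\mathbf k\,d\sigma$. This field agrees with $V_Y$ on $[0,\rho]$ and is uniformly close to it on $[0,t]$. As $\chi\cap[\rho,t]$ is compact, it can replace $V_Y$ in (3.8). Thus $\omega=\mathbf b\mathbf 1_{[0,r]}+\lambda\mathbf w'$ makes (2.2) strict. $\square$

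We say that $\omega$ is **safe** for $\gamma$ if it satisfies (2.2)–(2.3) strictly, for every curve in a neighborhood of $\gamma$.

**Lemma 3.3.** *If a configuration $\gamma$ is not locked, then $\mathcal A(\gamma)$ is nonempty and the safe angular velocities are dense in it.*

**Proof.** Let $\omega_0$ make (2.2) strict. A large multiple of $\omega_0$ is admissible. For any $\omega\in\mathcal A(\gamma)$ and $\lambda>0$, the field $\eta\doteq\omega+\lambda\omega_0$ satisfies both constraints strictly. The fields

$$\eta_\varepsilon(\sigma)\doteq\eta(\sigma)+\big(1+|\eta(\sigma)|\big)\mathbf 1_{[0,\varepsilon]}(\sigma)\,\mathbf b$$

converge to $\eta$ in $\mathbf L^2$ as $\varepsilon\to0$. It thus suffices to show that $\eta_\varepsilon$ is safe for small $\varepsilon<r$.

For $\gamma$ itself the constraints remain strict. Indeed, on $\chi(\gamma)\,\cap\,]0,r]$ the added term contributes positively by (3.4), while on the compact set $\chi(\gamma)\cap[r,t]$ its contribution is uniformly small.

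Fix such an $\varepsilon$, and let $\tilde\gamma$ be a nearby curve. At points $s\in\chi(\tilde\gamma)$ with $s\le\varepsilon$, (3.4) gives

$$\big\langle\mathbf n(\tilde\gamma(s)),\,\eta_\varepsilon(\sigma)\times(\tilde\gamma(s)-\tilde\gamma(\sigma))\big\rangle>0\qquad\text{for }\sigma<s,$$

so (2.2) is strict. The other strict inequalities persist by continuity and compactness: if $\tilde\gamma_\nu\to\gamma$ and $\varepsilon\le s_\nu\in\chi(\tilde\gamma_\nu)$, then every limit point of $(s_\nu)$ lies in $\chi(\gamma)$. $\square$

### 3.2 The existence theorem

**Theorem 3.4.** *In the setting of Section 2.1, let $\overline\gamma$ be a configuration of length $t_0$ which does not satisfy (B). Then there exist $T\in\,]t_0,+\infty]$ and a map $\gamma$ which is a solution, in the sense of Definition 2.2, on $[t_0,T']$ for every $T'\in\,]t_0,T[$. Either $T=+\infty$, or breakdown occurs as $t\to T-$, in the following sense.*

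*(a) Every configuration which is a $d_1$-limit point of $\gamma[t]$ satisfies all conditions in (B). Such a configuration exists, unless $\|\gamma_{ss}(t,\cdot)\|_{\mathbf L^2([0,t])}\to\infty$.*

*(b) In any case $\gamma[t]$ has $d_0$-limit points, and each of them is a path with its tip on $\partial\Omega$. If $0\notin\partial\Omega$, each of them is locked, and hence satisfies (B) whenever it is a configuration.*

**Proof.** By Lemma 3.2, $\overline\gamma$ is not locked. Steps 1–3 construct a local solution using only this property.

**1.** Lemma 3.3 provides $\overline\omega$ and $\delta\in\,]0,1]$ such that $\overline\omega$ satisfies (2.2)–(2.3) strictly for all curves within distance $\delta$ of $\overline\gamma$. Choose $M$ so that

$$J(\gamma,\overline\omega)+1\le M^2,\qquad|u(\gamma(t))|\le M$$

for all curves $\gamma$ of length $t\le t_0+1$. Set $T_1\doteq t_0+\delta/L(M,t_0+1)$. By (3.2), a motion with controls bounded by $M$ stays within distance $\delta$ of $\overline\gamma$ up to time $T_1$.

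Divide $[t_0,T_1]$ into $\nu$ equal steps $[t_i,t_{i+1}]$. Suppose that a motion $\gamma_\nu$ has been constructed up to time $t_i$, satisfying (iv), with controls $\omega_\nu,\mathbf u_\nu$ bounded by $M$. On $[t_i,t_{i+1}[$ put $\mathbf u_\nu\doteq u(\gamma_\nu(t_i,t_i))$. Call $\eta\in\mathbf L^2$ **feasible** if the motion, prolonged with the constant control $\eta$, satisfies (iv) up to time $t_{i+1}$.

Since $\|\overline\omega\|_{\mathbf L^2}\le M$, the choice of $T_1$ and Lemma 3.1 show that $\overline\omega$ is feasible. We can therefore pick a feasible $\eta_i$ with

$$J(\gamma_\nu[t_i],\eta_i)\le J(\gamma_\nu[t_i],\eta)+\frac1\nu\qquad\text{for all feasible }\eta, \tag{3.9}$$

and set $\omega_\nu\doteq\eta_i$ on $[t_i,t_{i+1}[$. Taking $\eta=\overline\omega$ yields $\|\eta_i\|_{\mathbf L^2}\le M$. By induction, $\gamma_\nu$ is defined up to time $T_1$.

**2.** By Lemma 3.1, the tangents $\mathbf k_\nu$ are uniformly Lipschitz in $t$ and bounded in $\mathbf H^1$ with respect to $s$, hence equicontinuous. Along a subsequence,

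$$\mathbf k_\nu\to\mathbf k\ \text{ uniformly},\qquad\omega_\nu\rightharpoonup\omega\ \text{ in }\mathbf L^2([t_0,T_1];\mathbf L^2),$$

with $\|\omega(t)\|_{\mathbf L^2}\le M$ a.e. Then $\gamma_\nu\to\gamma\doteq\int_0^s\mathbf k\,d\sigma$ and $\mathbf u_\nu\to\mathbf u\doteq u\circ P$ uniformly, for $s,t\le T_1$.

For each $s$ the coefficients $W_\nu(\cdot,s)$ converge weakly, so we can pass to the limit in the integral form of (3.1). Thus $\gamma$ is the motion generated by $\omega$ and $\mathbf u$. It satisfies (iv) because $\Omega$ is open. By Lemma 3.1,

$$\omega(t)\in\mathcal A(\gamma[t])\qquad\text{for a.e. }t. \tag{3.10}$$

**3.** We now prove optimality. Fix $t<T_1$ and let $\eta$ be safe for $\gamma[t]$. For each $\nu$, consider the step $[t_i,t_{i+1}[$ containing $t$. Then $\gamma_\nu[t_i]\to\gamma[t]$, and by (3.2) the control $\eta$ would move the curve by $\mathcal O(1/\nu)$ during this step. For large $\nu$ it would thus remain admissible throughout the step. By Lemma 3.1, $\eta$ is feasible.

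From (3.9) and the continuity of $J$ with respect to the curve, we deduce

$$\limsup_{\nu\to\infty}J(\gamma[t],\omega_\nu(t))\le J(\gamma[t],\eta).$$

The configuration $\gamma[t]$ is not locked, since $\overline\omega$ makes (2.2) strict. Hence Lemma 3.3 yields

$$\limsup_{\nu\to\infty}J(\gamma[t],\omega_\nu(t))\le\inf_{\eta\in\mathcal A(\gamma[t])}J(\gamma[t],\eta). \tag{3.11}$$

By Mazur's lemma, suitable convex combinations of the tails $\{\omega_\mu\,;\ \mu\ge\nu\}$ converge strongly to the weak limit $\omega$. A subsequence of them converges in $\mathbf L^2$ for a.e. $t$. Since $J(\gamma[t],\cdot)$ is convex and continuous, $J(\gamma[t],\omega(t))$ does not exceed the left hand side of (3.11), for a.e. $t$. In view of (3.10), $\omega(t)$ is the minimizer of (OP). Therefore $\gamma$ is a solution on $[t_0,T_1]$.

**4.** Consider the motions on intervals $[t_0,T[$, with locally bounded controls, which are solutions on every smaller interval $[t_0,T']$. Order them by extension. Zorn's lemma provides a maximal one, which we again call $\gamma$. Assume $T<\infty$.

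*Claim. Let $j\in\{0,1\}$ and let $\gamma_*$ be a $d_j$-limit point of $\gamma[t]$ as $t\to T-$. If some fixed $\omega_*$ is admissible for all configurations within $d_j$-distance $\delta_*>0$ of $\gamma_*$, then $\gamma_*$ is a locked configuration.*

Indeed, while $\gamma[t]$ lies in this neighborhood, optimality gives $\|\omega(t)\|_{\mathbf L^2}^2\le J(\gamma[t],\omega_*)$ a.e. Both controls are then bounded by a fixed constant, and (3.2) holds with a fixed $L$. Choose $\tau<T$ such that

$$d_j(\gamma[\tau],\gamma_*)+L(T-\tau)<\delta_*.$$

After time $\tau$ the solution cannot leave the neighborhood, so its controls are essentially bounded on all of $[t_0,T[$. By Lemma 3.1 the motion extends to time $T$, and $\gamma_*=\gamma[T]$ is a configuration. If it were not locked, we could apply Steps 1–3 starting from $\gamma_*$ and concatenate the controls. This contradicts maximality and proves the claim.

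**5.** Let a configuration $\gamma_*$ be a $d_1$-limit point. If it were not locked, Lemma 3.3 would provide a safe $\omega_*$, contradicting the claim. Hence it is locked, and satisfies (B) by Lemma 3.2.

If $\|\gamma_{ss}(t,\cdot)\|_{\mathbf L^2}$ is bounded along a sequence of times tending to $T$, a subsequence of the tangents converges weakly in $\mathbf H^1([0,T])$ and uniformly. The limit defines a configuration. This proves (a).

**6.** By Ascoli's theorem, $d_0$-limit points $\gamma_*:[0,T]\to\mathbb R^3\setminus\Omega$ exist. If $\gamma_*(T)\notin\partial\Omega$, the claim applies with $\omega_*=0$. Then $\gamma_*$ satisfies (B) by Lemma 3.2, a contradiction.

Finally, suppose that $0\notin\partial\Omega$ and $\gamma_*$ is not locked. The set $\chi(\gamma_*)$ is now compact, so by scaling we find $\omega_*$ which makes the left hand side of (2.2) larger than $1$ on this set. The first integral in (2.1) depends continuously on the path with respect to $d_0$. The same inequality therefore holds for all $d_0$-nearby configurations, and it implies both (2.2) and (2.3). By the claim $\gamma_*$ is locked, again a contradiction. This proves (b). $\square$

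## 4 The behavior at the maximal time

Theorem 3.4 leaves open whether the $\mathbf L^2$ norm of the curvature can blow up in finite time. Step 7 of the proof in [1] uses a uniform bound up to the maximal time, referring to an estimate from Step 3 there. That estimate is derived only while the approximations remain in a small $\mathbf H^2$ neighborhood of the initial curve, and its constant is not controlled under continuation.

Part (b) alone cannot settle the question, because a locked path need not be a configuration. For $\Omega=\{x_3<-1\}$, consider a path which rises vertically from the origin, folds back, and descends vertically to $\partial\Omega$. All the velocities (2.1) are horizontal, so this path is locked. We do not know whether a solution can develop such a fold.
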